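\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{assumption}[theorem]{{\sc Assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp moment estimates for subgraph counts]{Sharp moment estimates for subgraph counts in dense $G(n,m)$ via cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We consider the number of copies of a fixed graph, containing a path with two edges, in the random graph $G(n,m)$ with edge density tending to a limit in $(0,1)$. We prove that each even moment of order at least four of the standardized count differs from the Gaussian moment by $(c+o(1))/n$, with an explicit $c>0$. In particular, the rate $1/n^3$ stated by Eichelsbacher and Knichel fails for every such graph. The result follows from the exact asymptotics of all cumulants. We also prove factorial cumulant bounds of optimal order in $n$. They show that the Kolmogorov distance to the normal law has order exactly $n^{-1/2}$ and that the zone of normal convergence is exactly $o(n^{1/6})$. The main step is a large deviation principle with speed $n$ for relative deviations of order $1/n$. Its rate function is explicit, and for each graph it is non-convex at all densities but at most one.
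\bigskip

\section{Introduction and main theorems}

\subsection{Cumulants and moments}
Bounds on cumulants turn a central limit theorem into several quantitative statements at once. For a bounded random variable $X$, the cumulants $\Gamma_j(X)$ are defined by $\log \E e^{zX}=\sum_{j\ge1}\Gamma_j(X)z^j/j!$ for small $z$. We write $\V$ for the variance, $N$ for a standard normal variable and $\Phi$ for its distribution function. Suppose that $\E Z_n=0$, $\V Z_n=1$ and
\begin{equation}\label{stat}
|\Gamma_j(Z_n)|\le \frac{j!}{\Delta_n^{j-2}}\quad\text{for all } j\ge3,
\end{equation}
where $\Delta_n\to\infty$. Then, see \cite[Chapter 2]{SS} or \cite[Section 2]{DJS},
\begin{align}
\sup_{x}|P(Z_n\le x)-\Phi(x)|&=O(1/\Delta_n),\label{BE}\\
\log\frac{P(Z_n\ge x)}{1-\Phi(x)}&=\frac{\Gamma_3(Z_n)x^3}{6}+o(1)\quad\text{for }0\le x=O(\Delta_n^{1/3}).\label{cramer}
\end{align}
Eichelsbacher and Knichel \cite[Theorem 1.1]{EK} added moment estimates to this list. They showed that $\E Z_n^k-\E N^k$ is $O(\Delta_n^{-2})$ for even $k$ and $O(\Delta_n^{-1})$ for odd $k$, even if $j!$ in \eqref{stat} is replaced by arbitrary constants $C_j$. We determine the best possible result for one of their applications.

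\subsection{Subgraph counts in $G(n,m)$}
Let $G(n,m)$ be uniformly distributed over the graphs on $[n]=\{1,\dots,n\}$ with $m$ edges, and put $M=\binom n2$. The following is assumed throughout.

\begin{assumption}\label{ass}
The number of edges $m=m_n$ satisfies $p_n:=m/M\to p\in(0,1)$. The graph $H$ is fixed and contains $P_2$, the path with two edges.
\end{assumption}

Put $q=1-p$ and $q_n=1-p_n$. Let $Y_n$ be the number of copies of $H$ in $G(n,m)$ and let $Z_n=(Y_n-\E Y_n)/\sqrt{\V Y_n}$. According to \cite[Theorem 3.4]{EK}, one has $|\E Z_n^k-\E N^k|=O(n^{-3})$ for even $k\ge4$. We will see that the true order is $1/n$.

Let $w\ge1$ be the number of copies of $P_2$ in $H$, let $\tau$ be the number of triangles in $H$, and put
$$
\rho=\frac{p\,w^2}{p\,w^2+3q\,\tau^2}\in(0,1].
$$

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every fixed $j\ge3$,
\begin{equation}\label{asym}
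\lim_{n\to\infty}n^{j/2-1}\,\Gamma_j(Z_n)=2^{j/2-1}(j-1)!\,\rho^{j/2}.
\end{equation}
Moreover, there is $c=c(H,p)>0$ such that \eqref{stat} holds with $\Delta_n=c\sqrt n$ for all large $n$.
\end{theorem}

By \eqref{asym}, no choice of constants $C_j$ permits a $\Delta_n$ of larger order.

\begin{cor}\label{moments}
Under Assumption \ref{ass} the following hold.
\begin{enumerate}
\item[(i)] For even $k\ge4$,
$$
\lim_{n\to\infty}n\bigl(\E Z_n^k-\E N^k\bigr)=(k-1)!!\;k(k-2)\Bigl(\frac{\rho^2}{2}+\frac{(k-4)\rho^3}{9}\Bigr)>0.
$$
For odd $k\ge3$, $\sqrt n\,\E Z_n^k\to\frac{\sqrt2}{3}(k-1)\,k!!\,\rho^{3/2}$.
\item[(ii)] $\sup_x|P(Z_n\le x)-\Phi(x)|\asymp n^{-1/2}$.
\item[(iii)] If $x_n\ge0$ and $x_n/n^{1/6}\to y\in[0,\infty)$, then
$$
\frac{P(Z_n\ge x_n)}{1-\Phi(x_n)}\to\exp\Bigl(\frac{\sqrt2}{3}\rho^{3/2}y^3\Bigr).
$$
\end{enumerate}
\end{cor}

\begin{remark}
For triangle counts, (i) gives $\E Z_n^4-3\sim108\,p^2(1+2p)^{-2}/n$. The rate $n^{-3}$ in \cite{EK} comes from taking $\Phi_H=\min_{K\subset H,\,e_K>0}n^{v_K}p_n^{e_K}$ to be of order $n^3$, where $v_K$ and $e_K$ count vertices and edges. A single edge shows that $\Phi_H\asymp n^2$. With this value, the estimate of F\'eray \cite[Section 7]{Fer} used there gives $|\Gamma_j(Z_n)|\le C_jn^{2-j/2}$. This is too large by a factor $n$ and yields no decay for $j\le4$. The general theorem of \cite{EK} is not affected: combined with Theorem \ref{main}, it gives exactly the orders in (i).
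\end{remark}

\begin{proof}[Proof of Corollary \ref{moments}]
The moment $\E Z_n^k$ is the sum of $\prod_{B\in\pi}\Gamma_{|B|}(Z_n)$ over the partitions $\pi$ of $[k]$ without singletons. A partition with $i$ blocks contributes $O(n^{i-k/2})$, and the pairings contribute $\E N^k$. For even $k$, the next terms have one block of size four or two blocks of size three, all other blocks being pairs. There are $(k-1)!!\,k(k-2)/24$ and $(k-1)!!\,k(k-2)(k-4)/72$ such partitions, respectively. For odd $k$, the leading terms are the $k!!\,(k-1)/6$ partitions into one triple and pairs. Since $\Gamma_3(Z_n)\sim\sqrt{8\rho^3/n}$ and $\Gamma_4(Z_n)\sim12\rho^2/n$, we obtain (i).

Part (iii) and the upper bound in (ii) follow from \eqref{cramer} and \eqref{BE}. For the lower bound, take a smooth $\psi\ge0$, $\psi\not\equiv0$, supported in $[0,1]$, and put $f(x)=\int\psi(t)\sin(tx)\,dt$. Then $f'$ is integrable and $\E f(N)=0$, while \eqref{stat} gives
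$$
\E f(Z_n)=-\frac{\Gamma_3(Z_n)}{6}\int\psi(t)\,t^3e^{-t^2/2}\,dt+O(1/n).
$$
Finally, $|\E f(Z_n)-\E f(N)|$ is at most $\|f'\|_1$ times the Kolmogorov distance.
\end{proof}

\subsection{Large deviations}
We will read off the limits \eqref{asym} from the large deviations of
$$
T_n=n^2\Bigl(\frac{Y_n}{\E Y_n}-1\Bigr).
$$
Put $\alpha=wq/p$, $\beta=6\tau^2q^3/p^3$ and $I_0(u)=\frac12(u-1-\log u)$. For $a\in[-p,q]$ let
\begin{align*}
h(a)&=(p+a)\log\frac{p+a}{p}+(q-a)\log\frac{q-a}{q},\\
g(a)&=\sum_{v\in V(H)}\Bigl[\Bigl(1+\frac ap\Bigr)^{\deg v}-1-\frac ap\deg v\Bigr]=\sum_{l\ge2}w_l\Bigl(\frac ap\Bigr)^l,
\end{align*}
where $w_l=\sum_v\binom{\deg v}{l}$, so that $w_2=w$.

\begin{theorem}\label{ldp}
Under Assumption \ref{ass}, $T_n/n$ satisfies a large deviation principle (LDP) with speed $n$ and good rate function
$$
I(x)=\inf\Bigl\{I_0(u)+\frac{y^2}{2}+\sum_{i=1}^kh(a_i):\ \alpha(u-1)+\sqrt\beta\,y+\sum_{i=1}^kg(a_i)=x\Bigr\}.
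$$
The infimum is over $u>0$, $y\in\R$, $k\ge0$ and $a_1,\dots,a_k\in[-p,q]$.
\end{theorem}

The three terms are the costs of three mechanisms. The variance of the typical degrees is multiplied by $u$, the centered triangle count makes a Gaussian deviation, and $k$ vertices acquire degrees close to $(p+a_i)n$. The first mechanism is that of a chi-squared variable with $n$ degrees of freedom, and it is responsible for the rate $1/n$ in Corollary \ref{moments}. The third is invisible in \eqref{asym}, but it restricts cumulant bounds that are uniform in $j$.

To make this precise, note that $g$ and $h$ are positive away from $0$ and that $h(a)/g(a)\to1/(2\alpha)$ as $a\to0$. Hence $z_*:=\inf_{a\ne0}h(a)/g(a)$ lies in $(0,1/(2\alpha)]$. Optimizing over $u$, $y$ and the $a_i$ separately gives
\begin{equation}\label{conj}
\sup_x\bigl(zx-I(x)\bigr)=
\begin{cases}
\varphi(z):=-\frac12\log(1-2\alpha z)-\alpha z+\frac12\beta z^2,&z<z_*,\\
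\infty,&z>z_*.
\end{cases}
\end{equation}
We will show that $\Gamma_j(T_n)/n\to\varphi^{(j)}(0)$. The Taylor series of $\varphi$ has radius of convergence $1/(2\alpha)$, but in general there is no uniform bound with this radius.

\begin{cor}\label{hubs}
Let Assumption \ref{ass} hold. If $|\Gamma_j(T_n)|\le Cn\,j!\,r^{-j}$ for all $j\ge2$ and all large $n$, then $r\le z_*$. If $p/q\ne1+3w_3/w$, then $z_*<1/(2\alpha)$ and $I$ is not convex.
\end{cor}

\begin{proof}
The cumulant bound gives $\log\E e^{zT_n}=O(n)$ for $0<z<r$. By the LDP lower bound and \eqref{conj}, this is impossible for $z>z_*$.

Next, Taylor expansion gives
$$
\frac{h(a)}{g(a)}=\frac1{2\alpha}\Bigl(1+\Bigl(\frac{p-q}{3pq}-\frac{w_3}{wp}\Bigr)a+O(a^2)\Bigr),
$$
so $z_*<1/(2\alpha)$ under the stated condition. Put $x_*=\varphi'(z_*)$. If $I$ were convex, \eqref{conj} would give $I(x)=z_*x-\varphi(z_*)$ for $x>x_*$. The cost of a representation of $x$ exceeds this value by
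$$
\Bigl[I_0(u)+\frac{y^2}2-z_*\bigl(\alpha(u-1)+\sqrt\beta y\bigr)+\varphi(z_*)\Bigr]+\sum_i(h-z_*g)(a_i).
$$
Both terms are non-negative, so both would tend to $0$ along a minimizing sequence. By strict convexity the first term forces $\alpha(u-1)+\sqrt\beta y\to x_*$, and hence $\sum_ig(a_i)\to x-x_*$. If $x-x_*>0$ is small, all $a_i$ are then close to $0$, where $h-z_*g\ge cg$ for some $c>0$. So the second term does not tend to $0$, a contradiction.
\end{proof}

Asymptotic normality of $Z_n$ is due to Janson \cite{Jan}, whose orthogonal decomposition we use. For connected $H$, Sah and Sawhney \cite{SaSa} proved a local limit theorem with error $n^{-1/2+\eps}$. Dey and Terlov \cite{DT} obtained rates of convergence by Stein's method. The work closest to Theorem \ref{ldp} is that of Goldschmidt, Griffiths and Scott \cite{GGS}. They reduce $Y_n$ to the counts of $P_2$ and of triangles and prove $\log P(Z_n>x)\sim-x^2/2$ for $1\ll x\ll\sqrt n$. For $x\asymp\sqrt n$, the scale of Theorem \ref{ldp}, they determine the order of the exponent, and they observe that one vertex of full degree can be cheaper than the Gaussian prediction. Larger deviations are studied in \cite{ADG,NRS} for lower tails of odd cycle counts, and in \cite{DL} on the scale of the mean. We are not aware of earlier proofs of \eqref{asym}, of \eqref{stat} for this model, or of an LDP on the scale $x\asymp\sqrt n$.

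In Section 2 we reduce $T_n$ to stars and triangles. Section 3 treats the stars through the degree sequence. In Section 4 we add the triangles and prove Theorem \ref{ldp}. Theorem \ref{main} is proved in Section 5. Constants may depend on $p$ and on the fixed graphs involved, $n$ is assumed large, and every LDP has speed $n$. We use the standard results of \cite[Chapter 4]{DZ}: Varadhan's lemma, the contraction principle, and the invariance of the LDP under exponential equivalence.

\section{Centered subgraph counts}

Let $x_e$ be the indicator that the pair $e$ is an edge, and let $\xi_e=x_e-p_n$. For a graph $F$ put
$$
t_F=n^{2-v_F}\sum_{\phi}\prod_{ab\in E(F)}\xi_{\phi(a)\phi(b)},
$$
where $\phi$ runs over the injections $V(F)\to[n]$. Isolated vertices of $F$ only change $t_F$ by a deterministic factor $1+O(1/n)$, and we discard them. In $G(n,m)$ we have $\sum_e\xi_e=0$, that is, $t_{K_2}=0$. The next lemma is a decoupling estimate of a familiar kind; compare \cite{AW}.

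\begin{lemma}\label{chaos}
Let $F$ have at least two edges and let $r\ge n$ be even. Then $\|t_F\|_r\le Cr$ in $G(n,m)$. If $F$ is neither a star nor a triangle, then $\|t_F\|_r\le Cr^{3/2}/n$.
\end{lemma}

\begin{proof}
Suppose that $F$ contains a union $F'$ of $c$ vertex-disjoint paths with $k$ edges in total. We claim that
\begin{equation}\label{forest}
\|t_F\|_r\le Cn^{2-k}r^{k/2}.
\end{equation}
The graph $G(n,m)$ is $G(n,p_n)$ conditioned on an event of probability at least $1/(M+1)$. As $(M+1)^{1/r}$ is bounded, we may work in $G(n,p_n)$. There $\xi_e$ is the conditional expectation of a fair sign $\eps_e$, independently for different $e$. By multilinearity and Jensen's inequality we may replace $\xi$ by $\eps$.

Colour the elements of $[n]$ independently and uniformly with the vertices of $F$. A given injection maps each vertex into its own colour class with probability $v_F^{-v_F}$. By Minkowski's inequality it suffices to bound the sum over such injections for a fixed colouring. The edges of $F$ now correspond to independent sign matrices, each with at most $n$ rows and columns.

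In the expansion of the $r$th moment, each matrix contributes a factor $0$ or $1$ to each term. So the moment can only increase if we delete the edges outside $F'$. The $v_F-k-c$ vertices outside $F'$ then give a factor at most $n^{v_F-k-c}$. Each path gives a factor $|\mathbf 1^{\top}B_1\cdots B_l\mathbf 1|\le n\prod_i\|B_i\|_{\rm op}$. For these sign matrices $P(\|B\|_{\rm op}>C(\sqrt n+t))\le2e^{-t^2}$, see \cite[Theorem 4.4.5]{Ver}, so $\|B\|_{\rm op}$ has $L^r$-norm at most $C\sqrt r$. This proves \eqref{forest}.

We can always take $k=2$. We can take $k=3$ unless $F$ is a star, a triangle or the graph $2K_2$ of two disjoint edges. In the last case, expanding $(\sum_e\xi_e)^2=0$ gives $t_{2K_2}=-4t_{P_2}/n+O(1)$, which suffices.
\end{proof}

We write $A_n\simeq B_n$ for exponential equivalence, meaning that $\frac1n\log P(|A_n-B_n|>\eps)\to-\infty$ for every $\eps>0$. By Markov's inequality with $r=2n$, each $t_F/n$ in Lemma \ref{chaos} is exponentially tight, and $t_F/n\simeq0$ unless $F$ is a star or a triangle.

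Let $d_i$ be the degree of the vertex $i$ in $G(n,m)$ and put
$$
s_i=\frac{d_i-p_n(n-1)}{n},\qquad U=\sum_{l\ge2}w_l\,p^{-l}\,t_{K_{1,l}},\qquad W=t_{K_3}.
$$
Then $\sum_is_i=0$, and with $|s|^2=\sum_is_i^2$ we have
\begin{equation}\label{P2}
t_{P_2}=n|s|^2-(n-1)p_nq_n.
\end{equation}
In particular, $|s|^2$ is exponentially tight.

\begin{lemma}\label{reduce}
We have $\|T_n\|_r\le C(r+n)$ for all $r\ge1$, and
$$
\frac{T_n}{n}\simeq\frac{U+\tau p^{-3}W}{n},\qquad\frac Un\simeq\sum_{i=1}^ng(s_i)-\alpha.
$$
\end{lemma}

\begin{proof}
Substituting $x_e=p_n+\xi_e$ into $Y_n$ gives $T_n=\sum_Fc_{F,n}(t_F-\E t_F)$. Here $F$ runs over the sets of at least two edges of $H$, and $c_{F,n}\to p^{-e_F}$. For a set $S$ of boundedly many pairs, $\E\prod_{e\in S}x_e=p_n^{|S|}+O(n^{-2})$, and therefore $\E t_F=O(1)$. The first two assertions now follow from Lemma \ref{chaos}.

For $l\ge3$, we remove by inclusion--exclusion the condition that the leaves of a star centered at $i$ are distinct. The main term is $(ns_i)^l$. Every other term belongs to a partition of the leaves with $a$ singletons and $b\ge1$ larger blocks. It is $O(n^{a+b}|s_i|^a)=O(n^{l-1}|s_i|+n^{l-2})$. Hence
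$$
t_{K_{1,l}}/n=\sum_is_i^l+O\bigl((1+|s|)/\sqrt n\bigr).
$$
Together with \eqref{P2} this gives the last assertion.
\end{proof}

\section{Degree sequences}

\begin{theorem}\label{degrees}
The sequence $D_n=\sum_ig(s_i)$ satisfies an LDP with good rate function
$$
J(x)=\inf\Bigl\{I_0(u)+\sum_{i=1}^kh(a_i):\ \alpha u+\sum_{i=1}^kg(a_i)=x\Bigr\},
$$
where $u>0$, $k\ge0$ and $a_i\in[-p,q]$.
\end{theorem}

We need an upper bound for the probability $P(\mathbf d)$ of a degree sequence $\mathbf d$ that remains valid when some degrees are extreme. Let $h_n$ be defined as $h$, with $p_n$ in place of $p$.

\begin{lemma}\label{point}
Fix $K>0$. Uniformly over all $\mathbf d$ with $\sum_id_i=2m$ and $|s|^2\le K$,
$$
P(\mathbf d)\le(2\pi pqn)^{-n/2}\exp\Bigl(-n\sum_ih_n(s_i)+o(n)\Bigr).
$$
\end{lemma}

\begin{proof}
Let $\Lambda(\lambda)=\log(p_ne^{q_n\lambda}+q_ne^{-p_n\lambda})$, whose Legendre transform is $h_n$. Fix $B\ge1$ and let $\lambda_i$ maximize $\lambda s_i-\Lambda(\lambda)$ over $[-B,B]$. The restriction to $[-B,B]$ matters only if $|s_i|$ exceeds a positive constant depending on $p$. This happens for $O(K)$ indices, and for each it lowers the maximum by $O(e^{-B})$. Thus
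\begin{equation}\label{trunc}
\sum_i\bigl(\lambda_is_i-\Lambda(\lambda_i)\bigr)\ge\sum_ih_n(s_i)-CKe^{-B}.
\end{equation}
With constants depending on $B$ and $K$, we have $\lambda_i=s_i/(p_nq_n)+O(s_i^2)$. Hence $\sum\lambda_i=O(1)$, $\sum\lambda_i^2=O(1)$ and $\sum|\lambda_i|=O(\sqrt n)$. Since
$$
\Lambda(\lambda+\mu)=\Lambda(\lambda)+\Lambda(\mu)+p_nq_n\lambda\mu+O(\lambda^2|\mu|+|\lambda|\mu^2),
$$
it follows that $\sum_{i<j}\Lambda(\lambda_i+\lambda_j)=n\sum_i\Lambda(\lambda_i)+O(\sqrt n)$.

Let $P_\lambda$ be the law with density $\prod_{i<j}e^{(\lambda_i+\lambda_j)\xi_{ij}-\Lambda(\lambda_i+\lambda_j)}$ with respect to $G(n,p_n)$. As $\sum_{i<j}(\lambda_i+\lambda_j)\xi_{ij}=n\sum_i\lambda_is_i$, we obtain
\begin{equation}\label{tilt}
P(\mathbf d)\le P_\lambda(\mathbf d)\exp\Bigl(-n\sum_i\bigl(\lambda_is_i-\Lambda(\lambda_i)\bigr)+O(\sqrt n)\Bigr).
\end{equation}

To bound $P_\lambda(\mathbf d)$, fix a small $\eta>0$. The set $A=\{i:|\lambda_i|\le\eta\}$ has $\nu=n-O(1)$ elements. Condition on all pairs not contained in $A$. The remaining edge indicators are independent, with variances at least $\kappa=pq(1-C\eta)$, where $C$ depends only on $p$. Fourier inversion gives
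$$
P_\lambda(\mathbf d)\le\frac1{(2\pi)^{\nu}}\int_{[-\pi,\pi]^A}e^{-\kappa Q(\theta)}\,d\theta,\qquad Q(\theta)=\sum_{i<j}\bigl(1-\cos(\theta_i+\theta_j)\bigr).
$$
Put $S=\sum_i\cos\theta_i$. Adding $\pi$ to all $\theta_i$ preserves $Q$, so at the cost of a factor $2$ we may assume $S\ge0$. Using $1-\cos2\theta\le4(1-\cos\theta)$, we get
$$
2Q=\nu^2-S^2+\Bigl(\sum_i\sin\theta_i\Bigr)^2-\sum_i(1-\cos2\theta_i)\ge(\nu-S)(\nu+S-4).
$$
The region $S\le(1-\eta)\nu$ contributes at most $e^{-c\eta n^2}$. Elsewhere $Q\ge(1-\eta)n\sum_i(1-\cos\theta_i)$, and the resulting integral factorizes. Since $\frac1{2\pi}\int_{-\pi}^\pi e^{-t(1-\cos\theta)}d\theta\sim(2\pi t)^{-1/2}$ as $t\to\infty$, we conclude that $P_\lambda(\mathbf d)\le(2\pi pqn)^{-n/2}e^{C\eta n+o(n)}$. Combine this with \eqref{trunc} and \eqref{tilt}, and let $\eta\to0$ and $B\to\infty$.
\end{proof}

For the lower bound we use the enumeration theorem of McKay and Wormald \cite{MW}, in the following weak form. Let $p_n\to p\in(0,1)$. Uniformly over integer sequences with $\sum d_i=2m$, $\max_i|d_i-2m/n|\le2\sqrt n\log n$ and $|s|^2\le K$,
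$$
P(\mathbf d)=e^{O(\log n)}\prod_{i=1}^n\binom{n-1}{d_i}p_n^{d_i}q_n^{n-1-d_i}.
$$
By Stirling's formula, these sequences satisfy
\begin{equation}\label{MW}
P(\mathbf d)=(2\pi pqn)^{-n/2}\exp\Bigl(-\frac{n|s|^2}{2pq}+o(n)\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{degrees}]
In a representation of bounded cost, $u$ stays in a compact subset of $(0,\infty)$, and $\sum g(a_i)\le\sum h(a_i)/z_*$ is bounded. So the level sets of $J$ are bounded, and perturbing $u$ shows that they are closed. Since $|D_n|\le C|s|^2$, the sequence $D_n$ is exponentially tight. It therefore suffices to estimate $P(|D_n-x|<\eps)$ for fixed $x$ and small $\eps$.

\emph{Upper bound.} Fix $K$ and a small $\eta>0$, and consider degree sequences with $|s|^2\le K$ and $|D_n-x|<\eps$. Call $i$ a hub if $|s_i|>\eta$. There are at most $K/\eta^2$ hubs. Sort the sequences into finitely many classes, indexed by the $u\in\{\eta,2\eta,\dots\}$ for which
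$$
u-\eta\le\frac1{pq}\sum_{i\text{ not a hub}}s_i^2<u.
$$
There are $n^{O(1)}$ choices for the hubs and their degrees. The other degrees form a lattice point in a ball of radius $n\sqrt{pqu}$ and dimension $n-O(1)$. Comparison with the volume of the ball of radius $n\sqrt{pqu}+\sqrt n$ shows that the class has at most $(2\pi e\,pqun)^{n/2}e^{o(n)}$ members.

For a hub $i$, let $a_i$ be the point of $[-p,q]$ nearest to $s_i$. Expanding $g$ and $h_n$ to second order at the other vertices, we obtain
$$
D_n=\alpha u+\sum_{\rm hubs}g(a_i)+O_K(\eta),\qquad\sum_ih_n(s_i)=\frac u2+\sum_{\rm hubs}h(a_i)+O_K(\eta).
$$
Put $J_\eps=\inf_{|x'-x|\le2\eps}J(x')$. For small $\eta$, the first relation gives $\sum h(a_i)\ge J_\eps-I_0(u)$. By Lemma \ref{point}, the class has probability at most
$$
\exp\Bigl(n\Bigl[\frac{1+\log u}2-\frac u2+I_0(u)-J_\eps+O_K(\eta)\Bigr]\Bigr)=e^{-nJ_\eps+O_K(\eta)n}.
$$
Letting $\eta\to0$, then $K\to\infty$ and then $\eps\to0$ gives the upper bound.

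\emph{Lower bound.} Fix $u>0$ and put $\nu=n-\lceil n^{3/4}\rceil$. Consider the set of $y\in\R^\nu$ with
$$
\max_i|y_i|\le\sqrt n\log n,\qquad\Bigl|\sum_iy_i\Bigr|\le n\log n,\qquad\bigl||y|^2-upqn^2\bigr|\le\frac{n^2}{\log n}.
$$
A vector of independent centered normal variables with variance $upqn$ lies in this set with probability tending to $1$. Its density there is $(2\pi e\,pqun)^{-n/2}e^{o(n)}$, so the set has volume $(2\pi e\,pqun)^{n/2}e^{o(n)}$. Setting $d_i=\lfloor2m/n+y_i\rfloor$ produces at least that many integer vectors. Each can be completed to a sequence with sum $2m$ by $n-\nu$ further entries within $O(n^{1/4}\log n)$ of $2m/n$. By \eqref{MW}, with probability at least $e^{-nI_0(u)-o(n)}$ we have
\begin{equation}\label{bulk}
\max_i|s_i|=o(1)\quad\text{and}\quad|s|^2=upq+o(1).
\end{equation}

Now fix $a_1,\dots,a_k\in[-p,q]$. Let $\mathcal E$ be the event that the vertices $1,\dots,k$ are pairwise non-adjacent and have degrees $\lfloor(p+a_i)(n-k)\rfloor$. In $G(n,p_n)$ it has probability $e^{-n\sum h(a_i)+o(n)}$. On $\mathcal E$, the graph has $m$ edges exactly when the other vertices span a certain number $m'=p_n\binom{n-k}2+O(n)$ of edges. By the local limit theorem for the binomial law, this has probability at least $c/n$. Hence $P(\mathcal E)\ge e^{-n\sum h(a_i)-o(n)}$ in $G(n,m)$ as well.

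Given $\mathcal E$, the other vertices span a copy of $G(n-k,m')$, to which we apply \eqref{bulk}. Passing back to the whole graph changes each of their $s_i$ by $O(1/n)$. Thus $D_n=\alpha u+\sum g(a_i)+o(1)$ with probability at least $\exp(-nI_0(u)-n\sum h(a_i)-o(n))$.
\end{proof}

\section{Triangles and exchangeable pairs}

We show that, on the exponential scale, $W$ is Gaussian and independent of $U$. Put $b=6p^3q^3$.

\begin{theorem}\label{joint}
The pair $(U/n,W/n)$ satisfies an LDP with good rate function $(x,v)\mapsto J(x+\alpha)+v^2/(2b)$.
\end{theorem}

The proof locates $W/n$ under tilted measures by means of an exchangeable pair, in the spirit of Chatterjee's derivation of mean-field equations \cite{Cha}.

For a function $A$ of the graph and two pairs $e,f$, let $\nabla_{ef}A$ be the change in $A$ when $x_e$ and $x_f$ are interchanged. For an array $R=(R_{ef})$ put $\langle R\rangle=M^{-1}\sum_{e,f}R_{ef}$. We write $X=\cO(a_n)$ if $\|X\|_{kn}=O(a_n)$ for every fixed integer $k\ge1$. By H\"older's inequality such bounds can be multiplied. Lemma \ref{chaos} gives $t_F=\cO(n)$ for every $F$ with an edge, and $t_F=\cO(\sqrt n)$ if $F$ contains a path with three edges.

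\begin{lemma}\label{pair}
The increments $\nabla_{ef}U$ and $\nabla_{ef}W$ are uniformly bounded, and
\begin{gather*}
\langle\nabla W\rangle=-6W+O(1),\qquad\langle(\nabla W)^2\rangle=72p_n^3q_n^3\,n+\cO(\sqrt n),\\
\langle\nabla U\nabla W\rangle=\cO(\sqrt n),\qquad\langle(\nabla W)^4\rangle=\cO(\sqrt n),\qquad\langle(\nabla U)^2\rangle=\cO(n).
\end{gather*}
\end{lemma}

\begin{proof}
Regard $A\in\{U,W\}$ as a multilinear polynomial in $\xi$, and put $A_e=\partial A/\partial\xi_e$. For $e=ij$ we have $W_e=\frac6n\sum_{k\ne i,j}\xi_{ik}\xi_{kj}$. Likewise, $U_e$ is a linear combination of the sums $n^{-l}\sum\xi_{ik_1}\cdots\xi_{ik_l}$ with $l\ge1$, taken over distinct $k_1,\dots,k_l\notin e$, and of the same sums with $j$ in place of $i$. So $A_e$ is bounded. We have
$$
\nabla_{ef}A=(\xi_f-\xi_e)(A_e-A_f)-(\xi_f-\xi_e)^2\frac{\partial^2A}{\partial\xi_e\partial\xi_f}.
$$
The last term is $O(1/n)$ and vanishes unless $e$ and $f$ meet. It changes each of the five averages by $O(1)$, and we drop it. The first identity then follows from $\sum_e\xi_e=0$ and $\sum_e\xi_eW_e=3W$.

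Next let $\Pi_e$ be one of $W_e^2$, $U_eW_e$, $W_e^4$, $U_e^2$, and expand $\sum_e\Pi_e$ or $\sum_e\xi_e\Pi_e$. Every summation index outside $e$ carries a factor $1/n$. The terms in which these indices are all distinct give bounded multiples of certain $t_F$, where $F$ is obtained by gluing the factors at $i$ and $j$. In the first three cases $F$ contains a path with three edges.

The other terms have a spare factor $1/n$. After reduction by $\xi_f^2=p_nq_n+(q_n-p_n)\xi_f$, they give a constant and bounded multiples of $t_F/n=\cO(1)$, for graphs $F$ with an edge. The whole expansion is valid for every graph on $[n]$, so the constant is the mean in $G(n,p_n)$.

This mean is zero for $\sum_e\xi_e\Pi_e$, as $\Pi_e$ does not involve $\xi_e$. It is also zero for $\sum_eU_eW_e$, as $U_e$ and $W_e$ have no monomial in common. For $\sum_eW_e^2$, $\sum_eW_e^4$ and $\sum_eU_e^2$ it is $18p_n^2q_n^2n+O(1)$, $O(1)$ and $O(n)$, respectively. Consequently
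$$
\sum_eW_e^2=18p_n^2q_n^2\,n+\cO(\sqrt n),\qquad\sum_eU_e^2=\cO(n),
$$
while $\sum\xi_eW_e^2$, $\sum U_eW_e$, $\sum\xi_eU_eW_e$ and $\sum W_e^4$ are all $\cO(\sqrt n)$. This proves the last two assertions of the lemma.

Finally, for $A\in\{U,W\}$ and up to $O(1)$,
\begin{align*}
\langle\nabla A\nabla W\rangle={}&2\sum_e\bigl(2p_nq_n+(q_n-p_n)\xi_e\bigr)A_eW_e\\
&-\frac2M\sum_{e,f}x_e(1-x_f)(W_eA_f+A_eW_f).
\end{align*}
Since $\sum_eW_e=3t_{P_2}$ and $\sum_e\xi_eW_e=3W$, both $\sum x_eW_e$ and $\sum(1-x_e)W_e$ are $\cO(n)$. By the Cauchy--Schwarz inequality, $\sum|A_e|=\cO(n^{3/2})$. So the second line is $\cO(\sqrt n)$, and the two remaining assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}]
Fix $x_1,x_2\in\R$ and $L>0$, and put $\psi_i(x)=1-\sqrt{1+L^2(x-x_i)^2}$. These functions are concave and non-positive, with bounded first and second derivatives. For $\theta\in[0,1]$ let
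$$
\Psi=n\psi_1(U/n)+\theta n\psi_2(W/n),\qquad\E_\theta X=\frac{\E(Xe^\Psi)}{\E e^\Psi}.
$$
We have $\Psi\le0$ and, by Jensen's inequality, $\E e^\Psi\ge e^{-Cn}$. Hence $\E_\theta|X|\le(\E_\theta|X|^n)^{1/n}\le e^C\|X\|_n$. In particular, $X=\cO(a_n)$ implies $\E_\theta|X|=O(a_n)$.

Let $v_\theta$ maximize $\theta\psi_2(v)-v^2/(2b)$. Put $\chi=\tanh(W/n-v_\theta)$ and $A=\chi e^\Psi$. Interchanging $x_e$ and $x_f$ preserves the law of $G(n,m)$, reverses the sign of $\nabla_{ef}W$ and fixes $2A+\nabla_{ef}A$. Therefore
\begin{equation}\label{stein}
\E\bigl\langle\nabla W\,(2A+\nabla A)\bigr\rangle=0.
\end{equation}
As the increments of $U$ and $W$ are bounded, Taylor's formula gives
\begin{align*}
e^{-\Psi}\nabla A={}&\chi\bigl(\psi_1'(U/n)\nabla U+\theta\psi_2'(W/n)\nabla W\bigr)\\
&+O\bigl((\nabla U)^2+(\nabla W)^2+|\nabla W|/n\bigr).
\end{align*}
For every $\eps>0$,
$$
|\nabla W|\bigl((\nabla U)^2+(\nabla W)^2\bigr)\le\eps\bigl((\nabla U)^2+(\nabla W)^2\bigr)+C\eps^{-3}(\nabla W)^4.
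$$
Divide \eqref{stein} by $12n\,\E e^\Psi$. By Lemma \ref{pair} the error terms contribute $o(1)$, and we obtain
$$
\E_\theta\Bigl[\chi\cdot\Bigl(\frac Wn-\theta b\,\psi_2'\Bigl(\frac Wn\Bigr)\Bigr)\Bigr]\to0.
$$
The function $v-\theta b\psi_2'(v)$ vanishes at $v_\theta$ and has slope at least $1$. So the integrand is at least $|y|\tanh|y|$, where $y=W/n-v_\theta$. It follows that $\E_\theta|W/n-v_\theta|\to0$, and hence
$$
\frac d{d\theta}\,\frac1n\log\E e^\Psi=\E_\theta\psi_2(W/n)\to\psi_2(v_\theta)=\frac d{d\theta}\max_v\Bigl(\theta\psi_2(v)-\frac{v^2}{2b}\Bigr).
$$
These derivatives are uniformly bounded. Integration over $\theta$ yields
\begin{equation}\label{split}
\frac1n\log\frac{\E e^{n\psi_1(U/n)+n\psi_2(W/n)}}{\E e^{n\psi_1(U/n)}}\to\max_v\Bigl(\psi_2(v)-\frac{v^2}{2b}\Bigr).
\end{equation}

By Lemma \ref{reduce} and Theorem \ref{degrees}, $U/n$ satisfies an LDP with rate function $J(\cdot+\alpha)$. The pair $(U/n,W/n)$ is exponentially tight. So every subsequence has a further subsequence along which it satisfies an LDP with some good rate function $\tilde J$, see \cite[Lemma 4.1.23]{DZ}. Varadhan's lemma turns \eqref{split} into
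\begin{align*}
\sup_{x,v}\bigl(\psi_1(x)+\psi_2(v)-\tilde J(x,v)\bigr)={}&\sup_x\bigl(\psi_1(x)-J(x+\alpha)\bigr)\\
&+\sup_v\Bigl(\psi_2(v)-\frac{v^2}{2b}\Bigr).
\end{align*}
Let $L\to\infty$. Lower semicontinuity gives $\tilde J(x_1,x_2)=J(x_1+\alpha)+x_2^2/(2b)$. This does not depend on the subsequence, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ldp}]
Apply the contraction principle to the map $(x,v)\mapsto x+\tau p^{-3}v$ and use Lemma \ref{reduce}. The substitution $v=\sqrt b\,y$ gives the stated formula, because $\tau p^{-3}\sqrt b=\sqrt\beta$.
\end{proof}

\section{Uniform control on cumulants}

An LDP determines the asymptotics of cumulants once the moment generating functions are known to have no zeros in a fixed disc, and to grow at most exponentially there; compare Bryc \cite{Bryc}. We exclude zeros by an induction over partial assignments. The method is Barvinok's: see \cite{Bar} for polynomials on the cube, and \cite{BDP} for quadratic polynomials on subsets of fixed size.

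\begin{lemma}\label{zeros}
Let $x$ be uniformly distributed over the vectors in $\{0,1\}^M$ with exactly $m$ ones. Let $f(x)=\sum_{|S|\le d}c_S\prod_{e\in S}x_e$ have complex coefficients satisfying $\sum_{S\ni e}|c_S|\le2^{-d-4}$ for every $e$. Then $\E e^{f}\ne0$.
\end{lemma}

\begin{proof}
An assignment is an event $\omega$ of positive probability that prescribes the values of some coordinates. The other coordinates are called free. Put $Z(\omega)=\E(e^f\mid\omega)$. We prove the following by induction on the number of free coordinates.
\begin{enumerate}
\item[(a)] $Z(\omega)\ne0$, and $|Z(\omega^+)|\le2|Z(\omega)|$ for each assignment $\omega^+$ that extends $\omega$ by one coordinate.
\item[(b)] $|Z(\omega')-Z(\omega)|\le\frac16|Z(\omega)|$ if $\omega'$ arises from $\omega$ by interchanging two prescribed values.
\end{enumerate}

Statement (a) is clear if $\omega$ determines $x$. Otherwise both values occur among the free coordinates. Let $e$ be free, and let $\omega_i$ extend $\omega$ by $x_e=i$. The numbers of zeros and ones are fixed. Hence, averaging over the free coordinates $e'\ne e$,
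\begin{align*}
Z(\omega_1)&=\operatorname*{avg}_{e'}Z(\omega,\,x_e=1,\,x_{e'}=0),\\
Z(\omega_0)&=\operatorname*{avg}_{e'}Z(\omega,\,x_e=0,\,x_{e'}=1).
\end{align*}
The induction hypothesis gives $Z(\omega_1)\ne0$ and $|Z(\omega_0)-Z(\omega_1)|\le\frac16\cdot2|Z(\omega_1)|$. As $Z(\omega)$ is a convex combination of $Z(\omega_0)$ and $Z(\omega_1)$, we get $|Z(\omega)|\ge\frac23|Z(\omega_1)|$. Also $|Z(\omega_0)|\le\frac43|Z(\omega_1)|$. This proves (a).

Iterating (a) shows that $|\E(e^f\prod_{e\in S}x_e\mid\omega)|\le2^{|S|}|Z(\omega)|$ for every set $S$ of free coordinates. Now $Z(\omega')=\E(e^{f+\delta}\mid\omega)$, where $\delta$ is a polynomial of degree at most $d$ in the free coordinates. The absolute values of its coefficients sum to at most $2^{-d-3}$. Expanding $e^\delta$ into monomials gives
$$
|Z(\omega')-Z(\omega)|\le\bigl(\exp(2^d\,2^{-d-3})-1\bigr)|Z(\omega)|\le\tfrac16|Z(\omega)|.
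$$
This proves (b). The lemma is (a) for the empty assignment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Up to an additive constant, $T_n$ is a sum of monomials of degree $e_H$, one for each copy of $H$ in the complete graph. Each has coefficient $n^2/\E Y_n=O(n^{2-v_H})$, and each pair lies in $O(n^{v_H-2})$ copies. By Lemma \ref{zeros} there is $r_0>0$, independent of $n$, such that
$$
\varphi_n(z)=\frac1n\log\E e^{zT_n},\qquad\varphi_n(0)=0,
$$
is holomorphic for $|z|<r_0$. Decreasing $r_0$, we may assume that $r_0<z_*$ and $Cer_0\le\frac12$, with $C$ as in Lemma \ref{reduce}. Then
$$
\E e^{r_0|T_n|}\le\sum_{k\ge0}(Cr_0)^k\frac{(k+n)^k}{k!}\le\sum_{k\ge0}(Cr_0)^ke^{k+n}\le2e^n.
$$
Hence $\operatorname{Re}\varphi_n\le2$ on the disc. Carath\'eodory's inequality for the Taylor coefficients of $\varphi_n$ gives
\begin{equation}\label{unif}
|\Gamma_j(T_n)|\le4n\,j!\,r_0^{-j}\quad\text{for all }j\ge1.
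\end{equation}

The exponential moment bound also justifies Varadhan's lemma for real $z$ with $|z|<r_0$. By Theorem \ref{ldp} and \eqref{conj}, $\varphi_n(z)\to\varphi(z)$ for these $z$. By \eqref{unif} the functions $\varphi_n$ are locally uniformly bounded, so Vitali's theorem gives convergence of all derivatives at $0$. Thus
$$
\frac{\V T_n}n\to2\alpha^2+\beta=\frac{2\alpha^2}{\rho},\qquad\frac{\Gamma_j(T_n)}n\to2^{j-1}(j-1)!\,\alpha^j\quad(j\ge3).
$$
Since $Z_n=T_n/\sqrt{\V T_n}$, this is \eqref{asym}. Finally, \eqref{unif} gives $|\Gamma_j(Z_n)|\le C_1\,j!\,(c_1\sqrt n)^{2-j}$ with constants $C_1\ge1$ and $c_1>0$. So \eqref{stat} holds with $\Delta_n=c_1\sqrt n/C_1$.
\end{proof}

\end{document}
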